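# Every Convolutional Neural Network Is Exact Inference in a Deconvolutional Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deconvolutional Generative Model (DGM) of Nguyen et al. explains the forward pass of a Convolutional Neural Network (CNN) as joint maximum a posteriori (JMAP) inference. Their proof of exactness requires non-negative intermediate images and final images of constant norm. We remove both assumptions by adding a class-independent background to each layer and a norm factor to the prior. The ReLU masks and pooling switches of any CNN, with weights of any sign, are then an exact JMAP estimate at every input. The softmax output also matches the full Bayes posterior, in which the latent variables are summed out. With rendered pixels in $[-1,1]$ and noise variance $\sigma^2$, the error is $O(\sigma^2)$ uniformly over all inputs. We then determine the best error attainable by any Gaussian-noise model with at most $M$ rendered images per class. For a fixed CNN with non-affine log-odds, and $M$ at least its number of rendering paths, this error has order $\sigma^2/\log\min\{M,\log(1/\sigma)\}$. Finally, the original DGM with one extra channel per layer reproduces a CNN's output to any accuracy on bounded sets.

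***Keywords:*** neural nets, generative models, MAP inference, Gaussian mixtures, optimal approximation rates

## 1 Introduction

A generative explanation of a classifier is useful only if it covers the networks that are actually trained. Nguyen, Ho, Patel, Anandkumar, Jordan and Baraniuk [1] proposed such an explanation for CNNs. Their DGM renders an image from coarse to fine, with latent variables that record which templates are drawn and where. Their main result [1, Theorem 3.2] states that the CNN's output is a lower bound for the optimal JMAP score, with equality when all intermediate rendered images are non-negative.

This result has three restrictions. First, non-negativity forces every logit to be a convex function of the input. Second, the score represents the posterior only if the final rendered images have a common norm. Since switching every template off renders the zero image, linear rendering meets this condition only when all final images vanish. Third, the latent variables are maximized out, whereas a Bayes classifier sums them out. We ask whether an arbitrary CNN is exact inference in a rendering model, and how closely it can match the Bayes posterior.

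**Contribution 1 – Exact inference for arbitrary weights:** For every CNN we construct a rendering model with the same filters, biases and latent variables, in which the forward pass is exact JMAP inference (Theorem 3.2). The model differs from [1] by a background at each layer and a norm factor in the prior. Proposition 3.3 shows why both are needed. Theorem 3.4 transfers the result to the unmodified model of [1] on bounded sets.

**Contribution 2 – The full Bayes posterior:** In the same model, the CNN's log-probabilities are uniformly within $O(\sigma^2)$ of the true log-posterior. The constant is explicit. Consequently, cross-entropy training is conditional maximum likelihood up to an error that can be made arbitrarily small (Section 3.3).

**Contribution 3 – The optimal rate:** We prove matching upper and lower bounds over all generative models with bounded pixels and Gaussian noise (Theorem 4.1). The rate $\sigma^2$ is optimal for any fixed number of rendered images. With unlimited latent variables, the optimal rate is $\sigma^2/\log\log(1/\sigma)$.

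All of these results concern the posterior. We make no claim that the models generate realistic images.

**Notation:** Inequalities, maxima and absolute values of vectors and matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $u_+=\max\{u,0\}$.

## 2 Related Work

**Rendering Models:** The non-negativity assumption goes back to the deep rendering mixture model [2, 3]. Appendix D of [1] relaxes both assumptions at the cost of additive error terms, one of which is the inference gap itself. Balestriero and Baraniuk [4] show that a single max-affine unit, or a layer with orthogonal filters, performs MAP inference in a Gaussian mixture for that layer's input. We borrow their device of placing the squared norm of the mean in the prior. Our result gives one generative model of the image for all layers jointly.

**Networks with Signed Weights:** ReLU networks are differences of convex functions [5]. Zimmermann and Loho [6] implement such a splitting for CNNs, and shift backward signals by products of absolute weights. Our background is a splitting of this kind that keeps the original latent variables and is shared by all classes. The freedom to add a common function to all logits is also used in [7]. Gaubert and Vlassopoulos [8] represent a signed ReLU network exactly as the value of a two-player game, which is a max-min problem rather than a posterior maximization. In chain graph interpretations [9], the forward pass is approximate inference.

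**Approximation by Mixtures:** Differences of log-sum-exp functions are universal approximators when multiplied by a vanishing temperature [10]. Bayes log-odds have no such prefactor, so the usual comparison with a maximum leaves an error of $\log M$. Our bound comes from cancelling this term between classes. We are not aware of earlier results giving the rate in Theorem 4.1. Classical tools are credited where they are used.

## 3 The Deconvolutional Generative Model with Background

We define the model, establish the correspondence with CNNs, and draw the consequence for learning. Proofs are in Appendix A.

### 3.1 Generative Model

The input is $x\in\mathbb R^D$, and there are $K$ classes and $L$ layers. As in [1], unit $p$ of layer $\ell$ has a latent variable $z(\ell,p)=(s,t)$, consisting of a switch $s\in\{0,1\}$ and a translation $t$ in its pooling window. A *rendering path* $z$ assigns a value to every unit, and $\mathcal L$ is the set of paths. For bounded window sizes, $\log|\mathcal L|$ is at most a constant times the number of units.

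Column $p$ of the rendering matrix $\Lambda(z;\ell)$ is $s$ times the template $\Gamma(\ell,p)$, zero-padded and translated by $t$. Entry $p$ of the vector $\beta(z;\ell)$ is $s$ times the bias $b(t;\ell,p)$. The CNN is given by $\psi(0)=x$ and

$$
\psi(\ell)=\max_{z(\ell)}\{\Lambda^\top(z;\ell)\psi(\ell-1)+\beta(z;\ell)\}. \tag{1}
$$

This is convolution plus bias, followed by ReLU and max-pooling. The logits and the output are

$$
f_y(x)=\langle v(y),\psi(L)\rangle+\log\pi_y,\qquad q(y|x)=\frac{e^{f_y(x)}}{\sum_{y'}e^{f_{y'}(x)}},
$$

where $\pi_y>0$. A *forward path* of $x$ is a path $z^*$ attaining all the maxima in (1).

Theorems 3.2 and 4.1 use only that column $p$ of $\Lambda(z;\ell)$ and entry $p$ of $\beta(z;\ell)$ depend on the finite-valued variable $z(\ell,p)$ alone. They therefore also cover leaky ReLU, maxout, average pooling, and skip connections carried by units with a single state.

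**Definition 3.1 (DGM with background).** Let $c(1),\dots,c(L)$ be vectors independent of $y$ and $z$, and set $c(0)=0$. The rendered images are

$$
h(y,z;L)=\sigma^2v(y)+c(L),\qquad h(y,z;\ell-1)=\Lambda(z;\ell)h(y,z;\ell)+c(\ell-1). \tag{2}
$$

With $\eta(y,z)=\sum_{\ell=1}^L\langle\beta(z;\ell),h(y,z;\ell)\rangle$, the model is

$$
p(y,z)\propto\pi_y\exp\left(\frac{\eta(y,z)+\frac12\|h(y,z;0)\|^2}{\sigma^2}\right),\qquad x\,|\,y,z\sim\mathcal N\big(h(y,z;0),\sigma^2I\big). \tag{3}
$$

The *original DGM* of [1] has $c=0$ and no norm term in its prior. Under the constant-norm assumption, it is the case $c=0$ of Definition 3.1. Expanding the Gaussian density in (3) gives

$$
p(y,z|x)\propto\pi_y\,e^{S(x,y,z)/\sigma^2},\qquad S(x,y,z):=\langle h(y,z;0),x\rangle+\eta(y,z). \tag{4}
$$

Our background is computed in one backward pass. Put $\Lambda^\pm(\ell)=\max_z(\pm\Lambda(z;\ell))_+$ and

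$$
a(L)=\max_y|v(y)|,\qquad a(\ell-1)=\big(\Lambda^+(\ell)+\Lambda^-(\ell)\big)a(\ell),\qquad P=\|a(0)\|_\infty .
$$

The number $P$ is a per-pixel version of the path norm [11]. Define

$$
\bar c(L)=a(L),\qquad \bar c(\ell)=a(\ell)+(L-\ell)\Lambda^-(\ell+1)a(\ell+1)\quad(1\le\ell<L). \tag{5}
$$

### 3.2 Inference

The main theorem places no condition on the weights or on the input.

**Theorem 3.2.** *Fix any CNN, any $\sigma>0$ and any $0<\delta\le1$, and take $c=(\sigma^2/\delta)\bar c$. For every $x\in\mathbb R^D$, every class $y$ and every forward path $z^*$ of $x$, the following hold.*

*(a) Exact JMAP inference: $z^*$ maximizes $p(z|x,y)$. If $\delta<1$ and $a(1),\dots,a(L)$ have positive entries, the forward paths are the only maximizers.*

*(b) Exact output:*

$$
q(y|x)=p(y|x,z^*)=\frac{\max_zp(y,z|x)}{\sum_{y'}\max_zp(y',z|x)}.
$$

*(c) Bayes posterior: with $p(y|x)=\sum_zp(y,z|x)$,*

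$$
|\log p(y|x)-\log q(y|x)|\le2\delta\log|\mathcal L|.
$$

*(d) Pixel range: $\|h(y,z;0)\|_\infty\le(L+1)P\sigma^2/\delta$ for every $z$.*

In particular, suppose that $\delta:=(L+1)P\sigma^2$ lies in $(0,1]$. Then all final rendered images lie in $[-1,1]^D$, and

$$
\sup_{x,y}|\log p(y|x)-\log q(y|x)|\le2(L+1)P\sigma^2\log|\mathcal L|. \tag{6}
$$

The proof rests on an identity. Define the residual

$$
r(x,z;\ell)=\psi(\ell)-\Lambda^\top(z;\ell)\psi(\ell-1)-\beta(z;\ell)\ge0 .
$$

All residuals vanish exactly when $z$ is a forward path. For every background,

$$
S(x,y,z)=\sigma^2\langle v(y),\psi(L)\rangle+\sum_{\ell=1}^L\langle c(\ell),\psi(\ell)\rangle-\sum_{\ell=1}^L\langle h(y,z;\ell),r(x,z;\ell)\rangle. \tag{7}
$$

The background plays three roles in (7):

1. It makes the intermediate images non-negative, so leaving a forward path cannot raise the score.
2. Its own contribution is the same for all classes, so it cancels in the softmax.
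3. It makes the penalties for leaving a forward path nearly the same for all classes, so the sums over paths nearly cancel too.

The next result explains why the model was changed.

**Proposition 3.3.**

*(a) Fix the templates, $v$ and $c$. Every forward path maximizes $S(x,y,\cdot)$, for all $x$, $y$ and all biases $b(t;\ell,p)$, if and only if $h(y,z;\ell)\ge0$ for all $y$, $z$ and $\ell\ge1$.*

*(b) With signed templates, JMAP inference in the original DGM is NP-hard, already for $L=2$.*

*(c) Keep the rendered images and the likelihood of Theorem 3.2. Suppose that a prior $\tilde p(z|y)$ makes every forward path of every input a JMAP estimate. Then, for each $y$, it is proportional to the prior (3) on the paths that are forward paths of some input.*

Sufficiency in (a), for $c=0$, is the theorem of [1]. Although (b) rules out an efficient exact method for the original DGM in general unless $\mathrm P=\mathrm{NP}$, a slightly wider original DGM can simulate our construction.

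**Theorem 3.4.** *Suppose that each layer of the CNN is a size-preserving convolution followed by ReLU and max-pooling over disjoint equal windows that tile the feature map. Windows of size one are allowed. Let $\mathcal X\subset\mathbb R^D$ be bounded and let $\varepsilon>0$. There is an original DGM, with the CNN's filters and biases, one extra channel in each hidden layer, and a suitable $\sigma$, such that for all $x\in\mathcal X$ and all $y$:*

*(a) Every forward path extends to a maximizer of $\langle h(y,z;0),x\rangle+\eta(y,z)$. The maximum equals $\sigma^2\langle v(y),\psi(L)\rangle$ plus a term independent of $y$.*

*(b) The Bayes posterior, computed with the full Gaussian likelihood, satisfies $|\log p(y|x)-\log q(y|x)|\le\varepsilon$.*

### 3.3 Learning

Theorem 3.3(a) of [1] bounds a negative conditional log-likelihood by the cross-entropy, assuming constant norm. In our model, Theorem 3.2(b, c) gives an identity and a two-sided bound.

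**Corollary 3.5.** *For any labeled sample, let $H_n=-\frac1n\sum_i\log q(y_i|x_i)$, and let $z_i^*$ be a forward path of $x_i$. In the model of Theorem 3.2,*

$$
H_n=-\frac1n\sum_{i=1}^n\log p(y_i|x_i,z_i^*),\qquad \Big|H_n+\frac1n\sum_{i=1}^n\log p(y_i|x_i)\Big|\le2\delta\log|\mathcal L|.
$$

For fixed $\delta$, the bound is uniform in the weights. A minimizer of the cross-entropy therefore maximizes the average conditional log-likelihood over this family to within $4\delta\log|\mathcal L|$.

## 4 Optimality Guarantees for the Bayes Posterior

We now compare (6) with all other generative models that have the same pixel range and noise. Consider models with positive class probabilities in which $x=h+\sigma\epsilon$. Here $\epsilon$ is an independent standard Gaussian vector, and the law of $h$ given $y$ is supported on at most $M$ points of $[-1,1]^D$. For $M=\infty$, we allow any law on the cube. Given a CNN and a set $\mathcal X$, define

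$$
\mathcal E(\sigma,M)=\inf_{p}\ \sup_{x\in\mathcal X}\ \max_y\ |\log p(y|x)-\log q(y|x)|,
$$

where the infimum is over these models.

**Theorem 4.1.** *Let $\mathcal X\subseteq\mathbb R^D$ be convex, and suppose that some $f_y-f_{y'}$ is not affine on $\mathcal X$. There are constants $c_1,C_1,\sigma_0>0$, depending only on the CNN and $\mathcal X$, such that for all $0<\sigma\le\sigma_0$ and $|\mathcal L|\le M\le\infty$,*

$$
\frac{c_1\sigma^2}{\log\min\{M,\log(1/\sigma)\}}\ \le\ \mathcal E(\sigma,M)\ \le\ \frac{C_1\sigma^2}{\log\min\{M,\log(1/\sigma)\}}.
$$

*The lower bound holds for every $M\ge2$.*

The theorem applies both to the image cube and to all of $\mathbb R^D$. It shows that the model of Theorem 3.2 has the optimal order in $\sigma$ among models of its size. Additional latent variables gain a factor of order $\log\log(1/\sigma)$ and no more. The upper bound is attained by adding one corrective rendering step to our model.

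The factor $\log|\mathcal L|$ in (6) is also necessary in general, up to a logarithm in $\sigma$.

**Proposition 4.2.** *Take the one-layer CNN with $f_1(x)=\sum_{i=1}^N(x_i)_+$ and $f_2=0$, and let $\mathcal X=[-1,1]^N$. There are absolute constants $c_2,\sigma_0>0$ such that, for all $N$ and $0<\sigma\le\sigma_0$,*

$$
\frac{c_2N\sigma^2}{\log(1/\sigma)}\le\mathcal E(\sigma,\infty)\le(4\log2)N\sigma^2 .
$$

Both results are proved in Appendix B.

## 5 Discussion

Signed weights do not prevent a CNN from being exact JMAP inference in a rendering model. The remaining distance to full Bayesian inference is set by the noise level, at the rate in Theorem 4.1. Several questions remain open:

- The quantity $P$ can grow exponentially with depth, and the constant $C_1$ from our proof can be much larger. The optimal dependence on depth is not determined here.
- Any sufficiently large background gives the same max-marginal classifier. This freedom might be used to fit unlabeled images.
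- JMAP inference in our model takes one forward pass, but we have no efficient sampler for the prior (3).

# Supplementary Material

We repeatedly use the following fact.

**(N)** If each of finitely many positive weights is multiplied by a factor in $[e^{\alpha},e^{\alpha'}]$, then the logarithm of each normalized weight changes by at most $\alpha'-\alpha$.

## Appendix A

This appendix proves the results of Section 3.

### A.1 Proof for Theorem 3.2

**The identity.** The argument is the telescoping used in the performance difference lemma [12]. Suppress $x,y,z$. By (2),

$$
\langle h(\ell),r(\ell)\rangle=\langle h(\ell),\psi(\ell)\rangle-\langle h(\ell-1)-c(\ell-1),\psi(\ell-1)\rangle-\langle h(\ell),\beta(\ell)\rangle .
$$

Summing over $\ell$ gives (7). The same calculation applies with any vector in place of $\sigma^2v(y)$.

**Size of the background.** Let $g(y,z;\ell)=\Lambda(z;\ell+1)\cdots\Lambda(z;L)v(y)$. Define

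$$
\bar h(z;L)=\bar c(L),\qquad \bar h(z;\ell-1)=\Lambda(z;\ell)\bar h(z;\ell)+\bar c(\ell-1),
$$

where $\bar c(0)=0$. By linearity, $h=\sigma^2(g+\bar h/\delta)$. Since $-\Lambda^-(\ell)\le\Lambda(z;\ell)\le\Lambda^+(\ell)$, we have $|g(y,z;\ell)|\le a(\ell)$ for all $\ell\ge0$. We claim that

$$
a(\ell)\le\bar h(z;\ell)\le(L-\ell+1)a(\ell)\qquad(1\le\ell\le L). \tag{8}
$$

This holds at $\ell=L$. If it holds at $\ell+1$, then

$$
-(L-\ell)\Lambda^-(\ell+1)a(\ell+1)\le\Lambda(z;\ell+1)\bar h(z;\ell+1)\le(L-\ell)\Lambda^+(\ell+1)a(\ell+1).
$$

For $\ell\ge1$, adding (5) proves (8). For $\ell=0$, the display gives $|\bar h(z;0)|\le La(0)$, which proves (d). From (8) we also obtain

$$
\bar h(z;\ell)\ge|g(y,z;\ell)|\qquad(1\le\ell\le L). \tag{9}
$$

**Parts (a) and (b).** By (9) and $\delta\le1$, the last sum in (7) is non-negative. It vanishes at $z^*$, so $z^*$ is a maximizer by (4). Under the extra conditions in (a), we have $h(y,z;\ell)\ge\sigma^2(1/\delta-1)a(\ell)>0$. The sum then vanishes only on forward paths.

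By (4) and (7), $p(y,z^*|x)$ is $e^{f_y(x)}$ times a factor independent of $y$. This proves (b).

**Part (c).** Put

$$
\rho_z=\sum_{\ell=1}^L\langle\bar h(z;\ell),r(x,z;\ell)\rangle,\qquad \Delta_{y,z}=\sum_{\ell=1}^L\langle g(y,z;\ell),r(x,z;\ell)\rangle .
$$

By (9), $|\Delta_{y,z}|\le\rho_z$. Summing (4) over $z$ gives

$$
p(y|x)\propto q(y|x)Z_y,\qquad Z_y=\sum_ze^{-\rho_z/\delta-\Delta_{y,z}}. \tag{10}
$$

Let $\Phi(\tau)=\log\sum_ze^{-\tau\rho_z/\delta}$. Then $\Phi(1+\delta)\le\log Z_y\le\Phi(1-\delta)$ for every $y$. The function $\Phi$ is convex, satisfies $\Phi(0)=\log|\mathcal L|$, and is non-negative because $\rho_{z^*}=0$. Hence

$$
\Phi(1-\delta)-\Phi(1+\delta)\le\frac{2\delta}{1+\delta}\big(\Phi(0)-\Phi(1+\delta)\big)\le2\delta\log|\mathcal L|.
$$

Fact (N) completes the proof. ∎

### A.2 Proof for Proposition 3.3

(a) Sufficiency follows from (7). Conversely, suppose that entry $p$ of $h(y,z;\ell)$ is negative, and take $x=0$. Choose the biases layer by layer so that each unit's preactivation at translation $t$ is $1$ if its state in $z$ is $(1,t)$, and $-1$ otherwise. Then $z$ is a forward path.

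Now flip the switch at $(\ell,p)$. The residual there becomes $1$, and all other residuals remain $0$. The image $h(y,z;\ell)$ is unchanged, because it depends only on higher layers. By (7), the score strictly increases.

(b) Given a graph, use $1\times1$ feature maps and no pooling. For each vertex $j$, create a first-layer unit with bias $1$, template $0$ and switch $s_j$. For each edge $\{j,k\}$, create two second-layer units with bias $0$, switches $s_{jk}^\pm$ and templates $\pm(\mathbf e_j-\mathbf e_k)$. Take the class template to be all ones. Every final image is zero, so JMAP inference maximizes

$$
\eta=\sum_{\{j,k\}}(s_{jk}^+-s_{jk}^-)(s_j-s_k).
$$

Maximizing over the second layer leaves $\sum_{\{j,k\}}|s_j-s_k|$. This is the NP-hard maximum cut problem.

(c) Fix $y$, and put $\kappa(z)=\sigma^2\log\tilde p(z|y)-\eta(y,z)-\frac12\|h(y,z;0)\|^2\in[-\infty,\infty)$. The new JMAP estimates maximize $S+\kappa$. The function

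$$
x\mapsto\max_z\{S(x,y,z)+\kappa(z)\}-\max_zS(x,y,z)
$$

is finite and continuous. Every forward path $z^*$ of $x$ attains both maxima, so the value at $x$ is $\kappa(z^*)$. A continuous function on $\mathbb R^D$ with finitely many values is constant. ∎

### A.3 Proof for Theorem 3.4

Replace $\bar c(\ell)$ by $\gamma_\ell\mathbf 1$, choosing $\gamma_L,\dots,\gamma_1$ successively so large that (9) holds. The optimality of forward paths and parts (b) and (c) of Theorem 3.2 used only (9), so they remain valid. Fix $\delta\le1$ with $2\delta\log|\mathcal L|\le\varepsilon/3$.

Define an original DGM with one new channel per hidden layer as follows.

- The class template is $\sigma^2(v(y)+\gamma_L\mathbf 1/\delta)$ on the old channels and $\sigma^2/\delta$ on the new one.
- The old templates vanish on the new channels.
- For $\ell\ge2$, the new template at a fixed translation $t_0$ covers exactly the unit's pooling window. It equals $1$ on the new channel and $\gamma_{\ell-1}$ on each old channel. For $\ell=1$ it is zero.
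- Each new unit has bias $H$ at $t_0$ and bias $0$ at other translations.

Let $N'$ be the number of new units. Call a path *pinned* if they are all in state $(1,t_0)$. On a pinned path, the new channels equal $\sigma^2/\delta$ everywhere, and the old channels follow (2) with $c=(\sigma^2/\delta)\bar c$.

Write the score divided by $\sigma^2$ as $A+Hm/\delta$, where the second term comes from the new biases. Neither $A$ nor $m$ depends on $H$ or $\sigma$, and $A$ is bounded for $x\in\mathcal X$. On pinned paths, $A=S/\sigma^2$ and $m=N'$.

On any path, the new channels are non-negative. By downward induction, the sum of each new channel is at most its sum on a pinned path. If a path is not pinned, a highest new unit outside state $(1,t_0)$ has value $\sigma^2/\delta$ and collects no bias. Therefore $m\le N'-1$.

For large $H$, all maximizers are thus pinned, which gives (a). Increase $H$ until the unpinned paths multiply the sum of $e^{A+Hm/\delta}$ over pinned paths by at most $e^{\varepsilon/3}$, for all $x\in\mathcal X$ and $y$.

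The true posterior weight of a path has the further factor $\exp(-\|h(y,z;0)\|^2/2\sigma^2)$. The finitely many vectors $h(y,z;0)/\sigma^2$ do not depend on $\sigma$. Hence this factor lies in $[e^{-\varepsilon/3},1]$ for small $\sigma$. Theorem 3.2(c) and two applications of (N) give (b). ∎

## Appendix B

This appendix proves the results of Section 4. From here on, $t$ denotes a real or complex variable, and $C$ is a constant that may change from line to line. Set $J=\min\{M,\log(1/\sigma)\}$.

### B.1 Proof for the Lower Bound in Theorem 4.1

**Reduction to one kink.** The logits are continuous and piecewise affine. After relabeling the classes, there is a segment $\{x_0+sd:|s|\le s_0\}\subset\mathcal X$, with $\|d\|_1=1$, on which

$$
(f_1-f_2)(x_0+sd)=\alpha_0+\alpha_1s+\kappa s_+,\qquad\kappa>0.
$$

Put

$$
\theta=\kappa\sigma^2/2,\qquad R=\min\{2M,\lceil\log(1/\theta)\rceil\},\qquad r_0=1/\log R.
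$$

For small $\sigma$, uniformly in $M\ge2$, we have $J\ge2$, $4\le R\le3J$, $\sigma^2R\le2s_0$, $\theta(R+1)\le1$ and $|\alpha_1|\sigma^2\le1$.

Consider a model with error $\varepsilon/2$. It suffices to show that $\varepsilon$ is at least an absolute constant times $\theta r_0$. We may therefore assume that $\varepsilon\le\theta r_0$.

At $x=x_0+\sigma^2td/2$, the posterior weight of each class is, up to a common factor, $\int e^{wt}\nu(dw)$ for a positive measure $\nu$ on $[-1/2,1/2]$. Multiply the weight of class 2 by $e^{\alpha_0+\alpha_1\sigma^2t/2}$, and rescale both weights by a common constant. We obtain Laplace transforms $V_1,V_2$ of positive measures on $[-1,1]$ with $V_2(0)=1$ and

$$
\big|\log(V_1(t)/V_2(t))-\theta t_+\big|\le\varepsilon\qquad(-R\le t\le R). \tag{11}
$$

If $M$ is finite, each measure has at most $M$ atoms. Let $F=(V_1-V_2)/\theta$, an entire function. Since $|e^u-1|\le2|u|$ for $|u|\le1$,

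$$
|F(t)|\le2(|t|+r_0)e^{|t|}\le3|t+ir_0|e^{|t|}\qquad(-R\le t\le R). \tag{12}
$$

**Growth in the complex plane.** We claim that, for an absolute constant $B\ge1$,

$$
|F(t)|\le e^{BR}\qquad(t\in\mathbb C,\ |t|\le R). \tag{13}
$$

If $R=\lceil\log(1/\theta)\rceil$, then $|F(t)|\le(e+1)e^R/\theta\le4e^{2R}$.

Otherwise $R=2M$, and we use an interpolation argument of Turán [13]. Write $F(t)=\sum_{j=1}^Ra_j\zeta_j^t$ with distinct $\zeta_j\in[1/e,e]$, allowing zero coefficients. Fix $|t|\le R$, and let $Q(\zeta)=\sum_{k<R}Q_k\zeta^k$ interpolate $\zeta^t$ at the points $\zeta_j$. Then $F(t)=\sum_{k<R}Q_kF(k)$.

By the Hermite–Genocchi formula, a divided difference of $\zeta^t$ of order $k<R$ has modulus at most

$$
\sup_{1/e\le\zeta\le e}\left|\binom tk\zeta^{t-k}\right|\le(2e)^{2R}.
$$

Newton's form of $Q$ therefore gives $\sum_k|Q_k|\le R(2e)^{2R}(1+e)^R$. Together with (12), this proves (13).

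**A bound near the kink.** On the half-disc $\{|t|\le R,\ \operatorname{Im}t\ge0\}$, define

$$
U(t)=-\operatorname{Im}\Big(t\log\frac{-it}{eR}\Big)=r\sin\varphi\,\log\frac{eR}{r}+r\Big(\frac\pi2-\varphi\Big)\cos\varphi,\qquad t=re^{i\varphi},
$$

with $U(0)=0$. This function is harmonic inside and continuous up to the boundary. On the diameter, $U=\frac\pi2|t|$. On the arc, $U\ge R(\sin^2\varphi+\cos^2\varphi)=R$.

By (12) and (13), the subharmonic function $\log|F(t)/(t+ir_0)|-BU(t)$ is at most $\log3$ on the boundary, and hence inside. For $r\le r_0$,

$$
U\le r\log R+r\log(e/r)+\pi r/2\le4.
$$

Using $F(\bar t)=\overline{F(t)}$, we conclude that $|F|\le6e^{4B}r_0$ on the disc $|t|\le r_0$. Cauchy's estimate now gives, with $C$ absolute,

$$
|F(\tau)+F(-\tau)-2F(0)|\le C\tau^2/r_0\qquad(0<\tau\le r_0/2).
$$

On the other hand, (11) gives $F(\tau)\ge\tau/e-e\varepsilon/\theta$ and $|F(-\tau)|,|F(0)|\le2e\varepsilon/\theta$. Thus

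$$
7e\,\varepsilon/\theta\ge\tau/e-C\tau^2/r_0 .
$$

Taking $\tau$ to be a sufficiently small absolute multiple of $r_0$ proves the lower bound. ∎

### B.2 An Approximation Lemma

Let $\mathcal C$ be the space of real continuous functions on $[-\infty,\infty]$, with the supremum norm.

**Lemma B.1.** *There is an absolute constant $C$ with the following property. For each integer $n\ge2$, there are a set $\Xi$ with $|\Xi|\le e^{Cn}$, a map $w:\Xi\to[-2,2]$, and linear functionals $\vartheta_\xi$ on $\mathcal C$ of norm at most $\exp(e^{Cn})$, such that the operator*

$$
(\mathcal Au)(t)=\frac{\sum_{\xi\in\Xi}\vartheta_\xi(u)e^{w(\xi)t}}{\sum_{\xi\in\Xi}e^{w(\xi)t}}
$$

*satisfies:*

*(a) $\|\mathcal Au\|_\infty\le C\|u\|_\infty$ for all $u\in\mathcal C$;*

*(b) $\|\mathcal Au-u\|_\infty\le C/n$ if $u$ is Lipschitz, $|u|\le1$, and $|u'(t)|\le e^{-|t|/2}$ almost everywhere.*

**Proof.** Set $k=4n^6\lceil e^{4\pi n}\rceil$ and

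$$
\Xi=\{0,\dots,k-1\}\times\{0,1\}\times\{-1,0,1\},\qquad w(\xi)=\frac{\xi_1}k+\frac{\xi_2}2+\frac{\xi_3}n .
$$

Let $\mathbb E_t$ denote expectation under the law proportional to $e^{w(\xi)t}$. The three coordinates are independent, and

$$
\chi(t):=\mathbb E_t\xi_2=\frac1{1+e^{-t/2}},\qquad \gamma(t):=\mathbb E_t1_{\{\xi_3=0\}}=\frac1{1+2\cosh(t/n)}.
$$

*Step 1: oscillations.* We use products of fractional linear factors, in the spirit of Newman [14]. For $n^6\le m\le k/4$, put

$$
\zeta_m=e^{-2\pi im/k},\qquad b_m(t)=\frac{1-\zeta_me^{t/k}}{e^{t/k}-\zeta_m},\qquad \alpha_m=\frac1k\cot\frac{\pi m}k\in\Big[\frac1{4m},\frac1{\pi m}\Big].
$$

For real $t$, we have $|b_m(t)|=1$, $b_m(0)=1$, and

$$
\frac{b_m'(t)}{b_m(t)}=i\alpha_m\left(1+\frac{\cosh(t/k)-1}{2\sin^2(\pi m/k)}\right)^{-1}.
$$

For $|t|\le n^2$, the fraction in parentheses lies between $0$ and $t^2/(8m^2)\le n^{-8}/8$.

The sum of all the $\alpha_m$ is at least $\frac14\log(k/4n^6)\ge\pi n$. So for each $0\le\omega\le\pi n$ there is a set $I$ with $\omega-n^{-6}\le\sum_{m\in I}\alpha_m\le\omega$. Put $B_\omega=\prod_{m\in I}b_m$ and $B_{-\omega}=\overline{B_\omega}$. Integrating the logarithmic derivative gives

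$$
|B_\omega|=1\ \text{ on }\mathbb R,\qquad |B_\omega(t)-e^{i\omega t}|\le2n^{-4}\ \text{ for }|t|\le n^2. \tag{14}
$$

The $\zeta_m$ are distinct roots of $1+\zeta+\dots+\zeta^{k-1}$. Hence $B_\omega(t)\sum_{j<k}e^{jt/k}$ is a product of $k-1$ linear factors in $e^{t/k}$, each with coefficients of modulus one. It follows that $B_\omega(t)=\mathbb E_t\phi_\omega(\xi_1)$ for a function with $|\phi_\omega|\le2^k$.

*Step 2: the operator.* Given $u\in\mathcal C$, let

$$
u_0=u-u(+\infty)\chi-u(-\infty)(1-\chi).
$$

Let $\tau$ equal $1$ on $[-n,n]$, vanish outside $[-2n,2n]$, and be linear in between. Extend $\tau u_0/\gamma$ from $[-n^2,n^2]$ to a function $u_1$ of period $2n^2$. On $[-2n,2n]$, both $1/\gamma$ and its derivative are bounded by an absolute constant. Thus $\|u_1\|_\infty\le C\|u\|_\infty$.

Jackson's theorem [15, Chapter 7] provides, for period $2T$, a non-negative trigonometric kernel of degree at most $N$ and integral one. Convolution with it approximates every $1$-Lipschitz function of that period within $CT/N$. Apply this kernel to $u_1$, with $T=n^2$ and $N=n^3$, and write the result as

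$$
\sum_{|j|\le n^3}d_je^{i\omega_jt},\qquad \omega_j=\pi j/n^2 .
$$

The coefficients are linear in $u$ and satisfy $|d_j|\le C\|u\|_\infty$. Define

$$
\vartheta_\xi(u)=u(+\infty)\xi_2+u(-\infty)(1-\xi_2)+1_{\{\xi_3=0\}}\operatorname{Re}\sum_jd_j\phi_{\omega_j}(\xi_1).
$$

These functionals have norm at most $Cn^32^k$, as required. By independence,

$$
\mathcal Au=u-u_0+\gamma\operatorname{Re}\sum_jd_jB_{\omega_j}.
$$

For $|t|\le n^2$, (14) shows that the last sum differs from the Jackson polynomial by at most $C\|u\|_\infty/n$. For $|t|>n^2$, the last term is at most $Cn^3e^{-n}\|u\|_\infty$ in modulus. This proves (a).

Under the conditions of (b), we have $|u_0|+|u_0'|\le Ce^{-|t|/2}$. Hence $u_1$ is $C$-Lipschitz, and its Jackson polynomial is within $C/n$ of it. The same two estimates show that the last term is within $C/n$ of $\tau u_0$ on all of $\mathbb R$. Since $|(1-\tau)u_0|\le Ce^{-n/2}$, part (b) follows. ∎

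### B.3 Proof for the Upper Bound in Theorem 4.1

We compute the first-order error of the model in Theorem 3.2 and cancel it with Lemma B.1. Take $\delta=\sigma^2/\lambda$, where $\lambda>0$ is a constant fixed below, and let $\sigma$ be small enough that $\delta\le1/2$. Constants in this subsection may depend on the CNN, but not on $x$, $\sigma$ or $n$.

**Step 1: the first-order error.** Apply the identity (7) to the recursions for $\bar h$ and for $\bar h+g$. It expresses each of $\rho_z$ and $\rho_z+\Delta_{y,z}$ as a function independent of $z$ minus an affine function of $x$. Each quantity is non-negative and vanishes on forward paths. The function independent of $z$ is therefore the maximum of these affine functions over all paths.

Consequently, there are affine functions $l_1,\dots,l_m$, depending only on the CNN, such that each $\rho_z$ and each $\rho_z+\Delta_{y,z}$ is the maximum of $0$ and a subfamily of them. For $t\in\mathbb R^m$, let $u_z(t)$ and $u_{y,z}(t)$ be the corresponding maxima of $0$ and coordinates of $t$. At $t(x)=(l_j(x)/\delta)_{j\le m}$,

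$$
u_z=\rho_z/\delta,\qquad u_{y,z}=(\rho_z+\Delta_{y,z})/\delta\in[0,2u_z].
$$

On all of $\mathbb R^m$, define

$$
\Psi_y=\frac{\sum_ze^{-u_z}\big(\min\{u_{y,z},2u_z\}-u_z\big)}{\max\{1,\sum_ze^{-u_z}\}}.
$$

For $|d|\le u$, we have $e^{-u}|e^{-\delta d}-1+\delta d|\le\delta^2u^2e^{-u/2}\le C\delta^2$. Also $Z_0:=\sum_ze^{-\rho_z/\delta}\ge1$. The sums in (10) therefore satisfy

$$
Z_y=Z_0\big(1-\delta\Psi_y(t(x))+O(\delta^2)\big). \tag{15}
$$

We next show that, almost everywhere on every coordinate line,

$$
|\Psi_y|\le C,\qquad |\partial_j\Psi_y(t)|\le Ce^{-|t_j|/2}. \tag{16}
$$

As $t_j$ varies, each $u_z$ and $u_{y,z}$ has derivative zero except where it equals $t_j>0$, where the derivative is one. For $u,u'\ge0$, the function $e^{-u}(\min\{u',2u\}-u)$ is bounded. Its one-sided partial derivatives are bounded by $(1+u)e^{-u}$ in $u$ and by $e^{-u'/2}$ in $u'$. The denominator of $\Psi_y$ is at least one, and its derivative has modulus at most $|\mathcal L|e^{-|t_j|}$. The quotient rule gives (16).

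Since $e^{-|t|/2}\le8\chi'(t)$, the function $\Psi_y$ is Lipschitz in the variables $\chi(t_1),\dots,\chi(t_m)$. It thus extends continuously to $[-\infty,\infty]^m$, and (16) persists on the boundary slices.

**Step 2: approximation of the error.** Let $\mathcal A_j$ apply the operator of Lemma B.1 in coordinate $j$. We have

$$
\mathcal A_1\cdots\mathcal A_m-\mathrm{Id}=\sum_{j=1}^m\mathcal A_1\cdots\mathcal A_{j-1}(\mathcal A_j-\mathrm{Id}).
$$

By the lemma and (16), $\|\mathcal A_1\cdots\mathcal A_m\Psi_y-\Psi_y\|_\infty\le C/n$.

Represent each $\vartheta_\xi$ as a signed measure. For $\boldsymbol\xi=(\xi^1,\dots,\xi^m)\in\Xi^m$, let $\Theta_y(\boldsymbol\xi)$ be the integral of $\Psi_y$ against $\vartheta_{\xi^1}\otimes\cdots\otimes\vartheta_{\xi^m}$. Then, uniformly in $t$,

$$
\frac{\sum_{\boldsymbol\xi}\Theta_y(\boldsymbol\xi)e^{\sum_jw(\xi^j)t_j}}{\sum_{\boldsymbol\xi}e^{\sum_jw(\xi^j)t_j}}=\Psi_y(t)+O(1/n). \tag{17}
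$$

There is a constant $C'$ such that $|\mathcal L||\Xi|^m\le e^{C'n}$ and $|\Theta_y|\le\exp(e^{C'n})$ for all $n\ge2$. Take $n=\lfloor(\log J)/C'\rfloor$. If $n<2$, then $\log J<2C'$, and (6) already proves the upper bound. Otherwise,

$$
|\mathcal L||\Xi|^m\le J\le M,\qquad \delta|\Theta_y|\le\delta e^J\le\sigma/\lambda<1
$$

for small $\sigma$.

**Step 3: the corrected model.** Use latent variables $(z,\boldsymbol\xi)$ and rendered images

$$
h'(y,z,\boldsymbol\xi)=h(y,z;0)+\lambda\sum_{j=1}^mw(\xi^j)\nabla l_j .
$$

Choose $1/\lambda=(L+1)P+2\sum_j\|\nabla l_j\|_\infty$. By Theorem 3.2(d), these images lie in $[-1,1]^D$. There are at most $M$ of them per class. Give them the positive prior

$$
p(y,z,\boldsymbol\xi)\propto\pi_y\big(1+\delta\Theta_y(\boldsymbol\xi)\big)\exp\left(\frac{\eta(y,z)+\frac12\|h'\|^2}{\sigma^2}+\frac1\delta\sum_jw(\xi^j)l_j(0)\right).
$$

Since $\lambda/\sigma^2=1/\delta$, the posterior is proportional to

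$$
\pi_y\,e^{S(x,y,z)/\sigma^2}\,\big(1+\delta\Theta_y(\boldsymbol\xi)\big)\,e^{\sum_jw(\xi^j)t_j(x)}.
$$

The sums over $z$ and $\boldsymbol\xi$ factor. By (10), (15) and (17), with $\Psi_y$ evaluated at $t(x)$,

$$
p(y|x)\propto q(y|x)\big(1-\delta\Psi_y+O(\delta^2)\big)\big(1+\delta\Psi_y+O(\delta/n)\big)=q(y|x)\big(1+O(\delta/n+\delta^2)\big).
$$

Here $n\ge(\log J)/(2C')$ and $J\le\log(1/\sigma)$, so $\delta/n+\delta^2\le C\sigma^2/\log J$. Fact (N) gives the upper bound uniformly on $\mathbb R^D$. ∎

### B.4 Proof for Proposition 4.2

The upper bound is (6) with $L=P=1$ and $|\mathcal L|=2^N$.

For the lower bound, we use the moment-matching method of [16]. Bernstein's theorem [17] states that the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $k$ is at least an absolute constant times $1/k$. By rescaling and the Hahn–Banach theorem, there are probability measures $\nu^\pm$ on $[-1/4,1/4]$ with equal moments up to order $k$ and

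$$
\int t_+\,d(\nu^+-\nu^-)\ge c_3/k,
$$

where $c_3>0$ is absolute.

Take a model with error $\varepsilon$, and put $H(t)=\log\big(p(1|\sigma^2t)/p(2|\sigma^2t)\big)$ for $t\in[-1/4,1/4]^N$. In any one coordinate, $H$ is a constant plus a difference of two functions of the form $\log\mathbb Ee^{wt_i}$, with $|w|\le1$. On the complex disc $|t_i|\le1/2$, we have $|\mathbb Ee^{wt_i}-1|\le e^{1/2}-1$. Both functions are therefore analytic there and bounded by $2$.

By Taylor expansion, each coordinate slice of $H$ is within $4\cdot2^{-k}$ of a polynomial of degree $k$ on $[-1/4,1/4]$. Replacing $\nu^+$ by $\nu^-$ one coordinate at a time gives

$$
\Big|\int H\,d(\nu^+)^{\otimes N}-\int H\,d(\nu^-)^{\otimes N}\Big|\le8N2^{-k}.
$$

Since $|H(t)-\sigma^2\sum_i(t_i)_+|\le2\varepsilon$, we obtain

$$
4\varepsilon\ge N\big(c_3\sigma^2/k-8\cdot2^{-k}\big).
$$

Taking $k=\lceil3\log_2(1/\sigma)\rceil$ proves the claim for all $\sigma$ below an absolute constant. ∎
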